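# A Sharp One-Half Barrier for the Cube-Root Law in Epistemic Congresses

Claude

*Autonomous unpublished manuscript*

> *The ratio between the representatives and the people ought not to be the same where the latter are very numerous as where they are very few.* (Federalist Paper No. 55) — James Madison

**Abstract.** An epistemic congress consists of the $k$ most competent of $n$ voters, who vote independently on a binary issue and decide by majority. Revel, Lin and Halpern showed that, for certain competence distributions, the most accurate congress has size linear in $n$, whereas real legislatures have size close to $n^{1/3}$. We determine how far a different distribution of i.i.d. competences can close this gap. Fix $0<r<1$, $A\ge1$ and $\varepsilon>0$. No distribution keeps the optimal size within a factor $A$ of $n^r$ with probability above $1/2+\varepsilon$ throughout a range of populations $[N,\lambda N]$, once $N$ and $\lambda$ exceed constants that do not depend on the distribution. The constant $1/2$ is sharp: for suitable $A$ and $\eta>0$, we construct distributions that achieve probability $1/2-\varepsilon$ throughout $[N,N^{1+\eta}]$. For a fixed distribution, we also give a necessary and sufficient condition for the optimal size to be linear with high probability. When it fails, a single dictator is optimal with non-vanishing probability along a sequence of populations.

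## 1 Introduction

Larger countries have fewer legislators per inhabitant. Taagepera (1972) summarized this pattern in the cube-root law, and a regression over 240 legislatures by Revel, Lin and Halpern (2021) gives the exponent $0.36$.

Revel et al. also asked which size makes a congress of the best voters most likely to be right. Their answer is a constant fraction of the population, in two settings. In the first, competences equal the expected order statistics of the uniform distribution. In the second, they are drawn from a distribution that is bounded away from $1$ and has a Lipschitz quantile function.

These results leave room for an epistemic explanation of the data. The constant fraction depends on the distribution and can be arbitrarily small, and distributions with very accurate experts are not covered. Some other distribution, perhaps with a thin layer of well-informed citizens, might make $n^{1/3}$ seats optimal across countries of very different sizes. We study whether this is possible.

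### 1.1 Our Contribution

We keep the model of Revel et al., including independent votes, and remove the restrictions on the distribution.

First, we find the exact scope of their linear law (Theorem 1). Take a fixed distribution with $\Pr[p>1/2]>0$. The optimal size is linear with high probability if and only if
$$\Pr[p>1-\delta]=o\big(1/\log(1/\delta)\big)\qquad\text{as }\delta\to0 .$$
This is also equivalent to the probability that a dictator is optimal tending to zero. So if the optimal size tends to infinity in probability at all, it grows linearly.

An asymptotic statement does not exclude a distribution tailored to a finite range of populations. Our main result covers that case (Theorem 3). Over a sufficiently wide range of large populations, no single distribution makes a sublinear power law optimal with probability above $1/2+\varepsilon$ at every population size. The required width depends only on the exponent, on the constant-factor tolerance and on $\varepsilon$. The proof rests on a theorem about random districts that holds for every list of competences (Theorem 2).

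Finally, we show that $1/2$ cannot be lowered (Theorem 4). For every exponent in $(0,1)$, including $1/3$ and $0.36$, we build distributions for which the power law is optimal up to a constant factor with probability nearly $1/2$, over a polynomially wide range. The example needs no near-perfect experts. Every voter has competence $1/2+o(1)$, yet the optimal congress is almost always right.

### 1.2 Related Work

The closest work is Theorems 1 and 2 of Revel et al. (2021), described above. Our Lemma 2 starts from their comparison of two consecutive odd sizes. The trade-off between the number and the quality of committee members was studied earlier by Karotkin and Paroush (2003). Magdon-Ismail and Xia (2018) select one representative per group. Without costs they obtain a linear number of seats, provided that a representative's competence approaches $1$ at most polynomially fast in the group size. Berend and Sapir (2003) compute the probability that a dictator or a restricted majority is the best of all decision rules, for exponentially distributed log-odds.

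Gao, Lu and Zhou (2016) identify the error exponent of a majority of unequal voters. Karge (2026) optimizes the exponent of the population-averaged error over participation rules. He shows that threshold rules suffice and characterizes the threshold when competences are bounded away from $1$. The same threshold principle underlies the function $G$ in our Appendix A.2. These results concern leading-order exponents. We choose the congress after the competences are drawn, and the constant $1/2$ comes from lower-order random fluctuations. To our knowledge, neither this barrier nor the criterion of Theorem 1 has appeared before.

Several of our tools are classical. Lemma 1 is a saddlepoint estimate in the tradition of Bahadur and Ranga Rao (1960) and Lugannani and Rice (1980); Zubkov and Serov (2013) give sharp bounds for identical voters. The tail condition in Theorem 1 is the one in Feller's weak law of large numbers, and Step 1 of Appendix A.2 resembles the criterion for attraction to the normal law (Feller, 1971). The averaging over districts in Theorem 3 follows Hoeffding's (1963) treatment of U-statistics.

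## 2 Model

A *profile* is a list of competences $p_{(1)}\ge\dots\ge p_{(n)}$ in $[0,1]$. Given the profile, voter $i$ is correct with probability $p_{(i)}$, independently of the others. Let $S_k$ be the number of correct votes minus the number of incorrect votes among the top $k$ voters, and let $q_k=\Pr[S_k>0]$.

The optimal size $K^\star$ is the smallest maximizer of $q_k$. It is odd, because $q_{2\ell}\le q_{2\ell-1}$. An empty profile has $K^\star=0$. When the profile consists of $n$ independent draws from a distribution $\mathcal D$, we write $K_n^\star$.

The *skill* of voter $i$ is $x_i=\frac12\log\frac{p_{(i)}}{1-p_{(i)}}$, so that $2p_{(i)}-1=\tanh x_i$. Let $h(x)=\log\cosh x$. For $x\ge0$ and $0\le\eta\le1$, concavity of $\tanh$ gives
$$\tfrac12x\tanh x\le h(x)\le x\tanh x,\qquad \tanh^2x\le2h(x),\qquad h(\eta x)\ge\eta^2h(x).$$
Also $h(x)\ge x-\log2$ and $h(x)\asymp\min\{x^2,x\}$. We use these facts without comment. Unless stated otherwise, $c,C$ and the constants in $\asymp$ are positive and absolute, and may change from line to line.

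A profile is *regular* if $1/2<p_{(1)}<1$. For a regular profile, put
$$M=\max_j\,j\,h(x_j^+),\qquad\text{where }x^+=\max\{x,0\}.$$
Call $k$ *admissible* if it is odd and $x_k\ge0$. For admissible $k$, define
$$Z_k=\tfrac12\Phi^{-1}(q_k)^2,\qquad \Lambda_k=\max_{\theta\ge0}\sum_{i\le k}g_\theta(x_i).$$
Here $\Phi$ is the standard normal distribution function and
$$g_\theta(x)=h(x)-h(x-\theta)=\int_0^\theta\tanh(x-t)\,dt .$$
Thus $Z_k$ is an increasing function of the accuracy, and $\Lambda_k$ is the Chernoff exponent of the error. For $\theta\ge0$, the function $g_\theta$ is nondecreasing and $g_\theta(x)\le\min\{h(x),\theta\tanh x\}$.

The maximizer $\theta_k>0$ solves $\sum_{i\le k}\tanh(x_i-\theta_k)=0$. Since $\tanh(x-\theta)\le2\tanh x-\tanh\theta$ for $x,\theta\ge0$,
$$\tanh\theta_k\le\frac2k\sum_{i\le k}\tanh x_i. \tag{1}$$

We will use a theorem of Darroch (1964): every mode of a sum of independent nondegenerate Bernoulli variables is at distance less than $1$ from its mean. The distribution of such a sum is strictly log-concave, by Newton's inequalities.

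## 3 Optimal Congress Size

Our first lemma replaces accuracies by Chernoff exponents. It is proved in Appendix A.1.

**Lemma 1.** *For a regular profile and admissible $k$,*
$$\text{(a)}\ \ |Z_k-\Lambda_k|\le CM\,\frac{\log(2k)}k,\qquad\quad\text{(b)}\ \ Z_k\le\Lambda_k+\theta_k+2\log(k+1).$$

The next lemma is the key to all our lower bounds on $K^\star$. It says that the optimal congress sits at a rank where $j\,h(x_j^+)$ is within a constant factor of its maximum.

**Lemma 2.** *Let $k=K^\star$, $k^-=\max\{1,k-1\}$ and $y=x_{k^-}$. If a nonempty profile is not regular, then $k=1$. If it is regular, then $x_k>0$ and*
$$k^-h(y)\ge c_0M$$
*for an absolute constant $c_0>0$. If $k\ge3$, then also $\theta_k\asymp y$ and $\Lambda_k\asymp k\,h(y)\asymp M$.*

*Proof.* Suppose first that $k\ge3$. Then $p_{(1)}<1$ and $q_k>q_{k-2}$. As in Lemma 1 of Revel et al.,
$$q_k-q_{k-2}=\Pr[S_{k-2}=-1]\,p_{(k-1)}p_{(k)}-\Pr[S_{k-2}=1]\,(1-p_{(k-1)})(1-p_{(k)}).$$
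So $x_1,\dots,x_k$ are finite. Defining $\tau$ by $e^{2\tau}=\Pr[S_{k-2}=1]/\Pr[S_{k-2}=-1]$, we have $\tau<x_{k-1}+x_k$.

The number $e^{2\tau}$ is the ratio of the two middle elementary symmetric means of $e^{2x_1},\dots,e^{2x_{k-2}}$. By Newton's inequalities it is at least the harmonic mean of these numbers. Hence
$$\frac1{k-2}\sum_{i\le k-2}e^{-2x_i}>e^{-2(x_{k-1}+x_k)} .$$
This gives $x_{k-2}<x_{k-1}+x_k$, so $x_k>0$ and the profile is regular. Using $\tanh x\le1-e^{-2x}$, it also gives
$$\sum_{i\le k}\tanh x_i\le k\min\{1,4y\}. \tag{2}$$
By (1), $\tanh\theta_k\le8y$.

Now lower the first $k-2$ skills by $\tau$. The margins $1$ and $-1$ become equally likely, so both are modes. Darroch's theorem yields $\sum_{i\le k-2}\tanh(x_i-\tau)\le1$. Since $\tau<2y$,
$$\sum_{i\le k}\tanh(x_i-2y-1)\le1-2\tanh1<0,$$
and so $\theta_k<2y+1$. Together, our two bounds give $\theta_k\le Cy$.

Evaluating the sum in $\Lambda_k$ at $\theta=y$ for the lower bound, and using (2) for the upper bound,
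$$(k-2)h(y)\le\Lambda_k\le\theta_k\,k\min\{1,4y\}.$$
It follows that $\theta_k\asymp y$ and $\Lambda_k\asymp k\,h(y)$.

Next, let the profile be regular and $k\ge1$. We claim that $Z_k\ge cM$. Note that $Z_1\asymp h(x_1)$, since their ratio is continuous in $x_1$ with limits $\pi/2$ at $0$ and $2$ at $\infty$. Let $j$ attain $M$. If $j$ is below a large constant, then $Z_k\ge Z_1\ge cM$. Otherwise, let $j'$ be the largest odd number not exceeding $j$. The top $j'$ voters are at least as accurate as $j'$ voters who all have skill $x_j$. For the latter profile, both $\Lambda_{j'}$ and $M$ equal $j'h(x_j)$. Lemma 1(a) then gives $Z_k\ge j'h(x_j)/2$, proving the claim.

It remains to deduce that $M\le Ck\,h(y)$, as $M\ge k^-h(y)$ holds by definition. For $k=1$ this is immediate from the claim. For $k$ above a large constant $k_0$, it follows from
$$cM\le Z_k\le\Lambda_k+CM\log(2k)/k .$$
Finally, let $3\le k\le k_0$. If $y\le1/(8k_0)$, coupling the votes with fair coins and using (2) gives $q_k-\frac12\le2ky\le\frac14$, so $Z_k\le Cy^2$. If $y>1/(8k_0)$, Lemma 1(b) gives $Z_k\le Cy$. In both cases $Z_k\le Ch(y)$. ∎

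### 3.1 Arbitrary Fixed Distributions

If $\Pr[p>1/2]=0$, then $K_n^\star=1$ by Lemma 2. Every other distribution is covered by the following theorem.

**Theorem 1.** *Let $\mathcal D$ be a distribution on $[0,1]$ with $\Pr[p>1/2]>0$. The following are equivalent.*

1. *$\Pr[p>1-\delta]\log(1/\delta)\to0$ as $\delta\to0$.*
2. *There is $c>0$, depending on $\mathcal D$, such that $\Pr[K_n^\star\ge cn]\to1$.*
3. *$\Pr[K_n^\star=1]\to0$.*

*Proof.* If $\mathcal D$ has an atom at $1$, all three statements fail, so assume it has none. Let $Y=h(x^+)$, where $x$ is the skill of a random voter, and write $Y_{(j)}=h(x_j^+)$. For $p\ge1/2$ we have $Y=\frac12\log\frac1{1-p}+O(1)$. So item 1 says that $t\Pr[Y>t]\to0$ as $t\to\infty$.

We use the identity of Daniels (1945). If $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics and $L\ge1$, then
$$\Pr\Big[\max_j\frac j{nU_{(j)}}\ge L\Big]=\frac1L. \tag{3}$$

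*Item 1 implies item 2.* Write $Y_{(j)}=Q(U_{(j)})$, where $Q$ is the nonincreasing quantile function of $Y$. Item 1 gives $uQ(u)\to0$ as $u\to0$. We have
$$jY_{(j)}=n\cdot\frac j{nU_{(j)}}\cdot U_{(j)}Q(U_{(j)}).$$
By (3), the maximum of this quantity over $j\le\sqrt n$ is $o(n)$ in probability. By Chernoff and union bounds, with probability tending to $1$ we have $j/(2n)\le U_{(j)}\le2j/n$ for all $\sqrt n\le j\le cn$. For these $j$,
$$jY_{(j)}\le2n\sup_{u\le2c}uQ(u).$$
On the other hand, $\Pr[Y>0]>0$ implies that $M\ge c_1n$ with probability tending to $1$, for some $c_1>0$. For small enough $c$, therefore, $jY_{(j)}<c_0M$ for all $j\le cn$ with probability tending to $1$. Lemma 2 gives $K_n^\star>cn$.

*Item 2 implies item 3.* This is immediate.

*Item 3 implies item 1.* Suppose item 1 fails. Then there are $B<\infty$ and $t_l\to\infty$ such that $\pi_l=\Pr[Y>t_l]>0$ and
$$t\Pr[Y>t]\le B\,t_l\pi_l\qquad\text{for all }t\le t_l .$$
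Indeed, if $t\Pr[Y>t]$ is bounded, take points that approach its positive upper limit. Otherwise, take points where it is at least half of its running supremum.

Fix $0<\delta<c_0/(4B)$ and let $n=\lceil\delta/\pi_l\rceil$. With probability tending to $\delta e^{-\delta}$, exactly one voter has $Y>t_l$. Conditionally on this event, the other $n-1$ values are independent and stochastically smaller than $Bt_l\pi_l/U$, with $U$ uniform. By (3), with conditional probability at least $1/2$, every $j\ge2$ satisfies
$$jY_{(j)}\le4(n-1)Bt_l\pi_l\le4\delta Bt_l<c_0M .$$
Lemma 2 then forces $K_n^\star=1$. So $\limsup_n\Pr[K_n^\star=1]\ge\delta e^{-\delta}/2$. ∎

Item 1 holds for random draws from the uniform distribution, for all beta distributions, and whenever $\mathbb E\log\frac1{1-p}<\infty$. It fails for $p=1-e^{-1/U}$. The theorem also shows that no fixed distribution makes $K_n^\star$ tend to infinity at a sublinear rate in probability.

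## 4 Can a Small Congress Be Optimal?

For a single large $n$, a congress of size about $n^r$ can be optimal. Give each voter competence $0.9$ with probability $n^{r-1}$, and competence $1/2$ otherwise. But this distribution produces linear growth as the population increases. An explanation of the data requires one distribution that works for many population sizes.

### 4.1 Random Districts

A *$d$-district* of a profile contains each voter independently with probability $1/d$.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Take any profile, and let $k$ be its optimal size. For all but at most $C_\varepsilon$ of the values $d\in\{2,4,8,\dots\}$ with $d\le k$, the optimal size $K'$ of a $d$-district satisfies*
$$\Pr\big[K'\le C_\varepsilon\,k/d\big]\ge\tfrac12-\varepsilon .$$

The proof is in Appendix A.2, and the idea is as follows. Sampling divides all Chernoff exponents by $d$ and adds noise. The noise in the exponent of the sampled members of the national congress dominates the noise for all much larger committees. At most scales $d$ it is nearly Gaussian, so it is favorable about half of the time. When it is favorable, no much larger committee can win.

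### 4.2 Polynomial-sized Congress

For $0<r<1$ and $A\ge1$, let $\mathcal P_n$ be the event
$$n^r/A\le K_n^\star\le A\,n^r .$$

**Theorem 3.** *For all $0<r<1$, $A\ge1$ and $\varepsilon>0$, there are $\lambda$ and $N_0$ with the following property. For every distribution $\mathcal D$ on $[0,1]$ and every integer $N\ge N_0$, some integer $n\in[N,\lambda N]$ satisfies*
$$\Pr[\mathcal P_n]\le\tfrac12+\varepsilon .$$

*Proof.* Let $B$ be an integer at least as large as the constant $C_{\varepsilon/4}$ of Theorem 2. Choose an integer $J\ge1$ with
$$2^{J(1-r)}>2BA^2\qquad\text{and}\qquad2^{1-J}<\varepsilon^2/2 .$$
Put $\lambda=2^{J+B+1}$ and $m=\lambda N$. Suppose that $\Pr[\mathcal P_n]>1/2+\varepsilon$ for all $n\in[N,m]$.

Draw a profile $\mathbf p$ of $m$ voters from $\mathcal D$. For each of the $B+1$ values $d=2^J,\dots,2^{J+B}$, let $f_d(\mathbf p)$ be the conditional probability that a $d$-district has optimal size at most $BAm^r/d$.

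We first bound the mean of $f_d$. Given its size $n$, a district consists of $n$ independent draws from $\mathcal D$. By Chebyshev's inequality, $n\ge m/(2d)\ge N$ with probability at least $1-2/N$. For such $n$, the choice of $J$ gives $n^r/A>BAm^r/d$. Hence, for $N\ge8/\varepsilon$,
$$\mathbb Ef_d\le\tfrac12-\varepsilon+\tfrac2N\le\tfrac12-\tfrac{3\varepsilon}4 .$$

Next we bound its variance. Assign each voter independently and uniformly to one of $d$ districts, and call the assignment $\alpha$. Let $X$ be the fraction of districts whose optimal size is at most $BAm^r/d$. Given $\alpha$, the districts are independent, so $\operatorname{Var}(X\mid\alpha)\le1/(4d)$. Since $\alpha$ is independent of $\mathbf p$,
$$f_d-\mathbb Ef_d=\mathbb E\big[X-\mathbb E[X\mid\alpha]\ \big|\ \mathbf p\big].$$
Jensen's inequality gives $\operatorname{Var}f_d\le1/(4d)$.

Therefore $\Pr[f_d\ge\frac12-\frac\varepsilon4]\le1/(d\varepsilon^2)$, and these probabilities sum to less than $1/2$. As $\Pr[\mathcal P_m]>1/2$, some profile satisfies $\mathcal P_m$ and has $f_d<\frac12-\frac\varepsilon4$ for all $B+1$ values of $d$. Its optimal size is at most $Am^r$, and at least $m^r/A\ge2^{J+B}$ once $N_0$ is large. This contradicts Theorem 2. ∎

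### 4.3 A Matching Example

Theorem 3 might look like a weak form of the statement that power laws are never likely over a wide range. That statement is false.

**Theorem 4.** *For all $0<r<1$ and $\varepsilon>0$, there are $A\ge1$ and $\eta>0$ with the following property. For every sufficiently large $N$, there is a distribution $\mathcal D_N$ supported on $[\frac12,\frac12+o(1)]$ such that, for every integer $n\in[N,N^{1+\eta}]$,*
$$\Pr\Big[\mathcal P_n\ \text{ and }\ q_{K_n^\star}\ge1-e^{-N^\eta/3}\Big]\ge\tfrac12-\varepsilon .$$

The proof is in Appendix A.3. The construction makes a congress that holds a share $u$ of the population have normalized score about
$$1-Lu^\gamma+\frac W{\sqrt{nu}},\qquad L=\sqrt{\log N},\quad\gamma=\frac r{2(1-r)} .$$
The term $W$ is a nearly Gaussian fluctuation of order $L$ in the total skill of the very best voters. These voters are too few to form the optimal congress, but they sit in every competitive one. When $W<0$, the congress grows to dilute their shortfall. The two losses balance at $u\asymp n^{r-1}$, which is a congress of order $n^r$ seats.

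## 5 Discussion

With independent votes and a common competence distribution, accuracy alone cannot make the cube-root law reliably optimal over a wide range of large populations. The best probability that can be sustained is one half. A model that does better must change an assumption, for instance by allowing costs, dependent votes, or a distribution that varies with the population.

We have not optimized $\lambda$ or $N_0$, so Theorem 3 is not a numerical test on existing legislatures. The distribution in Theorem 4 depends on $N$, and its range $[N,N^{1+\eta}]$ has a small exponent $\eta$. We do not know whether a probability close to $1/2$ can be sustained on $[N,N^2]$.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

We drop the subscript $k$. Let $\Pr_0$ be the law of independent $\pm1$ votes with means $m_j=\tanh(x_j-\theta)$, which sum to zero. The original law has density $e^{\theta S-\Lambda}$ with respect to $\Pr_0$. Thus
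$$e^\Lambda=\mathbb E_0e^{\theta S},\qquad1-q=e^{-\Lambda}I,\qquad\text{where }I=\mathbb E_0[e^{\theta S};\,S<0].$$
Let $R(z)=e^{z^2/2}\Phi(-z)$ and $\Psi(u)=-\log\Phi(-\sqrt{2u})$. For $z\ge0$ we have $R(z)\le\frac12$, $R(z)\asymp1/(1+z)$ and $|zR'(z)|\le CR(z)$. By definition,
$$\Psi(Z)=Z-\log R(\sqrt{2Z})=\Lambda-\log I. \tag{4}$$

Since $\mathbb E_0S=0$ and $1\le|S|\le k$, we have $\Pr_0[S<0]\ge1/(k+1)$. By Darroch's theorem and unimodality, $-1$ is the likeliest negative value. Hence
$$e^{-\theta}(k+1)^{-2}\le I\le1 .$$
With (4), this proves part (b). For part (a), let $\theta_0$ be a small absolute constant, determined in Case 2.

**Case 1: $\theta\ge\theta_0$.** By (1), a constant fraction of the $k$ skills exceed a positive constant, so $M\ge ck$.

Let $j=(k+1)/2$. Then $x_j\le M/j+\log2$. The equation $\sum_l m_l=0$ gives $\tanh(\theta-x_j)\le(j-1)/j$, that is, $\theta\le x_j+\frac12\log k$. The congress errs if its last $j$ members err, so $Z\le j(2x_j+\log2)\le CM$. Now (4) yields
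$$|Z-\Lambda|\le C\big(M/k+\log(2k)+\log(2+M)\big)\le CM\log(2k)/k .$$

**Case 2: $\theta<\theta_0$.** Put
$$Q=\sum_jm_j^2,\quad\delta=\theta^2+\frac Qk,\quad a=\sinh\theta,\quad\rho=a\sqrt k,\quad w=\sqrt{2\Lambda},\quad H=\sum_{j\le k}h(x_j).$$
Note that $\Lambda\le H\le M(1+\log k)$, so it suffices to show that $|Z-\Lambda|\le CH/k$.

Every $m_j$ is at least $-\theta$, so $Q\le\sum_j|m_j|\le2k\theta$ and $\delta\le3\theta_0$. Moreover,
$$\Lambda=k\,h(\theta)+\sum_j\log(1+m_j\tanh\theta)=\tfrac12k\theta^2\,(1+O(\delta)).$$
Thus $w=\rho\,(1+O(\delta))$ and $k\theta^2\le4H$. As $m_j^2\le\tanh^2x_j+\theta^2$, we obtain $\delta\le CH/k$.

Let $\varphi(t)=\prod_j(\cos t+\mathrm im_j\sin t)$. Fourier inversion on the odd integers, followed by summing a geometric series, gives
$$I=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\varphi(t)}{\sinh(\theta-\mathrm it)}\,dt. \tag{5}$$

We compare $\varphi(t)$ with $\cos^kt$. For $0\le u\le1$, let $P(u)=\prod_j(\cos t+\mathrm ium_j\sin t)$. Let $P_j$ and $P_{jl}$ denote this product with the indicated factors omitted. Since $\sum_j m_j=0$,
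$$P'(u)=\frac{\mathrm i\sin t}k\sum_{j\ne l}m_j(P_j-P_l)=\frac{u\sin^2t}k\sum_{j\ne l}m_j(m_j-m_l)P_{jl}.$$
The $j$th factor has modulus at most $\exp(-\frac12(1-m_j^2)\sin^2t)$, and $Q\le k/2$. Therefore
$$|\varphi(t)-\cos^kt|\le CQ\sin^2t\;e^{-k\sin^2t/4}.$$
We have $|\sinh(\theta-\mathrm it)|^2=a^2+\sin^2t$. So replacing $\varphi(t)$ by $\cos^kt$ changes (5) by at most
$$C(Q/k)\min\{1,1/\rho\}\le C\delta R(\rho).$$

After this replacement, taking real parts and substituting $v=\sin t$ turns (5) into
$$\frac1{2\pi}\int_{-1}^1(1-v^2)^{k/2}\frac a{a^2+v^2}\,dv .$$
The Fourier transform of the Cauchy density gives
$$R(\rho)=\frac1{2\pi}\int_{\mathbb R}e^{-kv^2/2}\frac a{a^2+v^2}\,dv .$$
Since $0\le e^{-kv^2/2}-(1-v^2)_+^{k/2}\le4kv^4e^{-kv^2/2}$, the two integrals differ by at most
$$Ck^{-1}\min\{\rho,1/\rho\}\le C(\rho/k)R(\rho).$$

Altogether, $I=R(w)(1+O(\delta+w/k))$. As $\delta+w/k\le C\theta_0$, we may take logarithms when $\theta_0$ is small. By (4),
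$$|\Psi(Z)-\Psi(\Lambda)|\le C(\delta+w/k).$$
The derivative of $-\log\Phi(-z)$ is at least $\max\{z,c\}$ for $z\ge0$. So the left side is at least $|Z-\Lambda|$, and also at least $c\,|\sqrt{2Z}-w|$.

If $\delta\ge w/k$, then $|Z-\Lambda|\le C\delta\le CH/k$. Otherwise $|\sqrt{2Z}-w|\le Cw/k$, and so $|Z-\Lambda|\le Cw^2/k\le CH/k$. ∎

### A.2 Proof of Theorem 2

We may assume $k\ge3$ and $\varepsilon<1/2$. Put $y=x_{k-1}$ and $\theta=\theta_k$. By Lemma 2, $\theta\asymp y$ and $\Lambda_k\asymp M\asymp k\,h(y)$.

We will choose constants $\tau,\eta,B,\kappa_0$, in this order, depending only on $\varepsilon$. We discard the boundedly many $d$ for which $\kappa=k/d$ is below $\kappa_0$. Write $s=1/d$, and let $\xi_i$ indicate that voter $i$ is in the district. Primes denote quantities computed for the district.

For $i\le k$, set
$$\beta_i=\frac{\tanh\max\{x_i,y\}}{\sqrt k\,\tanh y}.$$
Then $k^{-1/2}\le\beta_i\le Ci^{-1/2}$. The upper bound is clear for $y\ge1$, and for $y<1$ it follows from $\tanh^2x_i\le2M/i$. For $d\le k/2$, define
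$$v_d=\sum_{d<i\le k}\beta_i^2\ \ge\frac12,\qquad T_d=\frac1{\sqrt d}\sum_{i\le d}\beta_i+\sqrt d\sum_{d<i\le k}\beta_i^3\ \le C .$$

**Step 1: almost all scales are good.** Call $d$ *bad* if $T_d>\tau^2\sqrt{v_d}$, where $0<\tau\le1$. We show that at most $C\tau^{-8}$ powers of two are bad.

For $l\ge0$, let $e_l^2$ be the sum of $\beta_i^2$ over $i\le k$ with $2^{l-1}<i\le2^l$. Then $e_l\le C$. The Cauchy–Schwarz inequality and $\beta_i\le Ci^{-1/2}$ give
$$T_{2^j}\le C\sum_l2^{-|j-l|/2}e_l,\qquad\text{and hence}\qquad T_{2^j}^2\le C\sum_l2^{-|j-l|/2}e_l^2 .$$
Let $2^{j_0}$ be the smallest bad scale. Then $v_{2^{j_0}}\le C\tau^{-4}$, and so
$$\sum_{j\ge j_0}T_{2^j}^2\le C(1+v_{2^{j_0}})\le C\tau^{-4}.$$
Each bad scale contributes at least $\tau^4/2$ to this sum, which proves the claim.

From now on, $d$ is not bad. Put $\sigma=h(y)\sqrt{\kappa v_d}$.

**Step 2: the sampled congress is lucky about half of the time.** For $i\le k$, let $a_i=g_\theta(x_i)$. These numbers sum to $\Lambda_k$, and
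$$|a_i|\le\theta\max\{\tanh x_i,\tanh\theta\}\le Ch(y)\sqrt k\,\beta_i .$$
We claim that
$$\sum_{d<i\le k}a_i^2\asymp k\,h(y)^2v_d. \tag{6}$$
Only the lower bound needs proof. If $x_i\ge\max\{2\theta,y\}$, then $a_i\ge\theta\tanh(x_i/2)\ge c\,h(y)\sqrt k\,\beta_i$. Otherwise $\beta_i\le C/\sqrt k$. Hence
$$k\,h(y)^2v_d\le C\sum_{d<i\le k}a_i^2+Ck\,h(y)^2 .$$
For large $\kappa_0$ we have $\sum_{i\le d}|a_i|\le Ck\,h(y)/\sqrt\kappa\le\Lambda_k/2$. By Cauchy–Schwarz, $\sum_{d<i\le k}a_i^2\ge\Lambda_k^2/(4k)\ge ck\,h(y)^2$. This proves (6).

Since $s\le1/2$, the sum $\sum_{d<i\le k}(\xi_i-s)a_i$ has variance $\asymp\sigma^2$. Its terms have total third absolute moment at most
$$s\sum_{d<i\le k}|a_i|^3\le C\sigma^3T_d/v_d^{3/2}\le C\tau^2\sigma^3 .$$
By the Berry–Esseen theorem, the sum is at least $3\tau\sigma$ with probability at least $\frac12-C\tau$. The remaining terms satisfy
$$\mathbb E\Big|\sum_{i\le d}(\xi_i-s)a_i\Big|\le Ch(y)\sqrt\kappa\,T_d\le C\tau^2\sigma .$$
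Apply Markov's inequality and choose $\tau$ small. With probability at least $\frac12-\frac\varepsilon4$,
$$\sum_{i\le k}\xi_ia_i\ge s\Lambda_k+2\tau\sigma. \tag{7}$$

**Step 3: much larger committees fluctuate less.** For $t\ge0$, define
$$G(t)=\sum_{i:\,x_i>0}g_t(x_i)^+,\qquad G'(t)=\sum_{i:\,x_i>0}\xi_i\,g_t(x_i)^+ .$$
For $t>0$, the positive terms are those with $x_i>t/2$. If $0<t\le y$, their number $J$ is at least $k-1$. Let $J_1$ be the largest odd number not exceeding $J$. Then $G(t)\le\Lambda_{J_1}+M/J$ and $Z_{J_1}\le Z_k$. Two applications of Lemma 1(a) give
$$G(t)\le\Lambda_k+Ch(y)\log(2k)\qquad\text{for }0\le t\le y. \tag{8}$$

For $x>0$ we have $g_t(x)^+=\int_0^t\tanh(x-u)\mathbf 1\{x>u/2\}\,du$. So, for $0<\eta\le1$,
$$\sup_{t\le\eta y}|G'(t)-sG(t)|\le\int_0^{\eta y}\Big|\sum_{i:\,x_i>u/2}(\xi_i-s)\tanh(x_i-u)\Big|\,du .$$
In this sum, $|\tanh(x_i-u)|\le\tanh x_i$. We split it into three parts.

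- The terms with $i\le d$ contribute at most $2\sqrt\kappa\,T_d\tanh y$ to the expected absolute value.
- The terms with $d<i\le k$ have variance at most $\kappa v_d\tanh^2y$.
- Group the terms with $i>k$ according to $x_i\in(w/2,w]$, where $w=2^{-l}y>u/2$ and $l\ge0$. A group has at most $M/h(w/2)$ members, so its sum of $\tanh^2x_i$ is at most $CM\tanh(w)/w\le Ck(y/w)\tanh^2y$. These terms therefore have total variance at most $C\kappa(y/u)\tanh^2y$.

The integrand thus has expectation at most $C\sqrt{\kappa v_d}\,\sqrt{y/u}\,\tanh y$, and the integral has expectation at most $C\sqrt\eta\,\sigma$. Choose $\eta$ so small that, with probability at least $1-\frac\varepsilon4$,
$$\sup_{t\le\eta y}|G'(t)-sG(t)|\le\tau\sigma. \tag{9}$$

**Step 4: comparison.** The averages $(\xi_1+\dots+\xi_i)/i$ form a reverse martingale with mean $s$, and $M'$ is at most $M$ times their maximum. Put $L=4/\varepsilon$. By Doob's maximal inequality, with probability at least $1-\frac\varepsilon4$,
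$$M'\le LsM\le CL\kappa\,h(y). \tag{10}$$
For large $\kappa_0$, we also have $\nu=\sum_{i\le k}\xi_i\ge\kappa/2$ with probability at least $1-\frac\varepsilon4$. This event, (7), (9) and (10) hold together with probability at least $\frac12-\varepsilon$. Assume that they do, and suppose that $K'>B\kappa$.

By Lemma 2 and (10), $h(x'_{K'-1})\le CL\,h(y)/B$ and $\theta'_{K'}\le Cx'_{K'-1}$. So $\theta'_{K'}\le\eta y$ if $B$ is large. We have $\Lambda'_{K'}\le G'(\theta'_{K'})$ and $s\log(2k)\le C\log\kappa$. Hence (8), (9) and Lemma 1(a) give
$$Z'_{K'}\le s\Lambda_k+\tau\sigma+CL\,h(y)\log\kappa .$$

The sampled members of the national congress are the top $\nu$ voters of the district. Let $\nu_1$ be the largest odd number not exceeding $\nu$. Dropping the last member, if necessary, removes at most $M'/\nu$ from the sum in (7). So (7) and Lemma 1(a) give
$$Z'_{\nu_1}\ge s\Lambda_k+2\tau\sigma-CL\,h(y)\log\kappa .$$
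Since $\sigma\ge h(y)\sqrt{\kappa/2}$, a large enough $\kappa_0$ ensures that $Z'_{\nu_1}>Z'_{K'}$. This contradicts the optimality of $K'$. Hence $K'\le B\kappa$ with probability at least $\frac12-\varepsilon$. ∎

### A.3 Proof of Theorem 4

In this proof, constants may depend on $r$ and $\varepsilon$. All asymptotics are as $N\to\infty$, uniformly over $n\in[N,N^{1+\eta}]$. The constant $\eta\le r/10$ is chosen below.

**The distribution.** Let $L=\sqrt{\log N}$ and $\gamma=r/(2(1-r))$, and put
$$u_0=N^{3r/4-1},\qquad u_1=N^{r-1-\eta},\qquad u_2=N^{r-1},\qquad\zeta=N^{(\eta-1)/2}.$$
On $[0,u_2]$, define
$$F(u)=\min\Big\{\frac u{\sqrt{u_0}},\ \ \frac{\sqrt u}2+\frac u{2\sqrt{u_1}},\ \ \sqrt u\,(1-Lu^\gamma)\Big\}.$$
Since $Lu_2^\gamma=LN^{-r/2}\to0$, all three functions are increasing and concave for large $N$. Let $f$ be the right derivative of $F$ on $[0,u_2)$, and let $f=0$ on $[u_2,1]$. Then $f$ is nonincreasing, and $f(u)\le\min\{u_0^{-1/2},u^{-1/2}\}$. We also have:

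- $F(u)\le\frac34\sqrt u$ for $u\le u_1/4$;
- $f(u)\ge1/(4\sqrt u)$ for $u_0\le u<u_1/4$;
- $F(u)=\sqrt u\,(1-Lu^\gamma)$ for $u_1\le u\le u_2$.

Let $\mathcal D_N$ be the law of $\frac12(1+\zeta f(U))$, with $U$ uniform on $[0,1]$. Every competence lies in $[\frac12,\frac{1+b}2]$, where $b=\zeta/\sqrt{u_0}$. Since $\eta\le r/10$,
$$b^2\log N=N^{\eta-3r/4}\log N=o(n^{-r/2}). \tag{11}$$

**Scores.** Let $U_1,\dots,U_n$ generate the voters. For $u\le u_2$, put
$$k(u)=\#\{i:U_i\le u\},\qquad B(u)=\sum_{i:\,U_i\le u}f(U_i),\qquad Y(u)=\frac{B(u)}{\sqrt{n\,k(u)}}.$$
With probability $1-o(1)$ some voter has positive skill. By Lemma 2, we then have $K_n^\star=k(u)$ for some $u\le u_2$.

Suppose that $k=k(u)$ is odd. The function $t\mapsto\sum_{i\le k}\tanh(x_i-t)$ equals $\zeta B(u)$ at $0$. On $[0,x_1]$, its slope lies between $-k$ and $-k(1-b^2)$. Integrating up to its zero gives
$$\Lambda_k=\frac{\zeta^2B(u)^2}{2k}\,(1+O(b^2)).$$
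Apply Lemma 1(a) to the profile consisting of these $k$ voters, for which $M\le Ckb^2$. By (11) and $\zeta^2n\ge1$, whenever $Y(u)=O(1)$,
$$\frac{2Z_k}{\zeta^2n}=Y(u)^2+o(n^{-r/2}). \tag{12}$$
If $k(u)$ is even, dropping the last member multiplies $Y(u)^2$ by at least $1-1/k(u)$.

**Fluctuations.** The process $(k(u)-nu)/(1-u)$ is a martingale in $u$. Cover $[u_0/2,u_2]$ by $O(L^2)$ dyadic intervals. By Doob's $L^4$ inequality, the bound
$$|k(u)-nu|\le L^{3/4}\sqrt{nu} \tag{13}$$
fails somewhere on a given interval with probability $O(L^{-3})$. So with probability $1-o(1)$ it holds on all of $[u_0/2,u_2]$.

Let $W(u)=(B(u)-nF(u))/\sqrt n$. Symmetrize the sum, order the voters by $U_i$, and apply Doob's $L^2$ inequality. This gives, for $0\le u'<u''\le u_2$,
$$\mathbb E\sup_{u'\le u\le u''}|W(u)-W(u')|^2\le16\int_{u'}^{u''}f^2. \tag{14}$$
In particular, $\sup_u|W(u)|\le L^2$ with probability $1-o(1)$.

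The variance of $W(u_1/4)$ is $\int_0^{u_1/4}f^2-F(u_1/4)^2$. By our bounds on $f$ it is $\asymp L^2$, with constants that depend only on $r$. The summands of $W$ are bounded by $(nu_0)^{-1/2}=o(1)$. By the Berry–Esseen theorem, there is $a\in(0,1)$, independent of $\eta$, such that
$$\Pr\big[-L/a\le W(u_1/4)\le-2aL\big]\ge\tfrac12-\tfrac\varepsilon2 .$$
On the interval $[u_1/4,u_2]$, the right side of (14) is at most $16(\eta L^2+\log4)$. Choose $\eta$ so small that $W$ stays within $aL$ of $W(u_1/4)$ on this interval with probability at least $1-\frac\varepsilon4$.

All of these events hold together with probability at least $\frac12-\varepsilon$. Assume that they do. Then
$$-2L/a\le W(u)\le-aL\qquad\text{for }u_1/4\le u\le u_2. \tag{15}$$

**The optimum.** For $u\le u_0/2$ with $k(u)\geq 1$, we have $Y(u)^2\le k(u)/(nu_0)\le\frac12+o(1)$. For $u\ge u_0/2$, (13) gives
$$Y(u)=\Big(\frac{F(u)}{\sqrt u}+\frac{W(u)}{\sqrt{nu}}\Big)\Big(1+O\Big(\frac{L^{3/4}}{\sqrt{nu}}\Big)\Big).$$
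Hence $Y(u)\le\frac34+o(1)$ for all $u\le u_1/4$.

For $u_1/4\le u\le u_2$, write $u=t\,n^{r-1}$. Then $u^\gamma=t^\gamma n^{-r/2}$ and $\sqrt{nu}=t^{1/2}n^{r/2}$. By (15),
$$Y(u)\le1-Ln^{-r/2}\Big(t^\gamma+\frac a2\,t^{-1/2}\Big).$$
The point $u^*=n^{r-1}$ lies in $[u_1,u_2]$, where $F$ equals its third branch. Therefore
$$Y(u^*)\ge1-Ln^{-r/2}\Big(1+\frac3a\Big).$$
Since $k(u^*)\sim n^r$, making its size odd costs only $O(n^{-r})$.

By (12), the optimal congress corresponds to some $u\ge u_1/4$ with
$$t^\gamma+\frac a2\,t^{-1/2}\le2+\frac3a .$$
So $t$ lies between two positive constants that depend only on $r$ and $\varepsilon$. By (13), $K_n^\star=(1+o(1))\,t\,n^r$, which gives $\mathcal P_n$ for a suitable $A$.

Finally, (12) gives $Z_{K_n^\star}=(1+o(1))\zeta^2n/2\ge N^\eta/3$. The optimal congress therefore errs with probability at most $e^{-N^\eta/3}$. ∎
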